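# Almost-Sure Convergence of the One-Dimensional Kohonen Algorithm for Finite Data and General Input Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kohonen's Self-Organizing Map (SOM) learns a codebook by moving the unit nearest to each input, together with its neighbors, toward that input. Its classical convergence theorem concerns an ordered one-dimensional map and a log-concave input density. On a finite data set the update is the gradient of a loss with the winning unit held fixed, but the loss jumps when a data point changes winner, and these jumps have prevented a convergence proof. Recent work on full-gradient successor feature learning isolates the same obstacle and proves stationarity provided the limit contains no ties. We adopt this viewpoint and remove the proviso for the ordered one-dimensional map. For every finite data set and every positive, strictly decreasing neighborhood function, the winners almost surely change only finitely often and the weights converge. For general input laws, including atomic and singular ones, the weights converge to a tie-free equilibrium for all but countably many members of a one-parameter family of smooth warpings of the input. A three-point example shows that neither the strict decrease nor the exceptional set can be dropped.

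## I. Introduction

The Self-Organizing Map [1] is one of the most widely used algorithms of unsupervised learning. It arranges a set of units on a lattice and adapts their weights online, so that nearby units come to represent nearby inputs. Although the rule is simple, it has resisted a complete analysis [2].

The best understood case is a string of units with scalar inputs. Once the weights are ordered they remain ordered, and Benaïm, Fort and Pagès [3] proved that they then converge almost surely if the inputs have a log-concave density. Log-concavity makes the equilibrium unique. It also excludes every multimodal law and every finite data set.

The second exclusion matters most, since maps are trained on finite data in practice. There the algorithm is locally a stochastic gradient method, but its objective is discontinuous wherever a data point lies on the border between two cells. Cottrell, Fort and Pagès [2, Sec. 6.1] identify these borders as the reason why the analysis of the finite case is incomplete.

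We resolve this problem for ordered one-dimensional maps. Our starting point is the analysis of Full-Gradient Successor Feature Representations Q-Learning (FG-SFRQL) by Shrirao, Priyadarshi and Diddigi [4]. They study a full gradient taken with a discrete selection held fixed, and reduce stationarity of the limit to the absence of ties in that selection. Kohonen's rule has the same form. It also has a feature that lets us control the ties: every jump of the update respects the coordinatewise order.

We make three contributions:

1. For every finite data set and every positive, strictly decreasing neighborhood function, such as a Gaussian, we prove that the partition of the data freezes in finite time and that the weights converge almost surely (Theorem 1).
2. For an arbitrary input law, we prove almost-sure convergence to a tie-free equilibrium for all but countably many warpings in a one-parameter family (Theorem 2). The neighborhood function may be any positive nonincreasing one, or any nonincreasing one if the law has full support. No density, isolated equilibria or hyperbolicity is assumed.
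3. We show that the classical two-neighbor rule, started in order on three equally spaced points, can fail to converge with probability one (Proposition 1).

All results concern a fixed neighborhood function and the phase after ordering, as in [3]. We do not treat higher-dimensional inputs. For a law with infinite support and a strictly decreasing neighborhood function, we do not decide whether exceptional warpings exist.

## II. Related Work

### A. Convergence of Self-Organizing Maps

Cottrell and Fort [5] proved ordering and convergence for uniform inputs and two neighbors. Bouton and Pagès [6] and Fort and Pagès [7] treated wider classes of laws and neighborhoods. Sadeghi [8] recognized that the mean o.d.e. is cooperative and used this to obtain convergence results for non-uniform densities. The log-concave theorem of [3] rests on the same structure. These arguments concern continuous input laws and use the regularity of the mean field.

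### B. Finite Data and Discontinuous Objectives

For continuous laws the algorithm does not derive from a potential [9]. For finite data it has a local potential [10], from which Lin and Si [11] argue convergence by the Robbins–Monro method. Rynkiewicz [12] showed that the minimum of this potential can lie on its discontinuities. Proposition 1 shows that the local potential alone cannot imply convergence.

In reinforcement learning, [4] extends Full-Gradient DQN [13] to an objective that jumps at ties, using differential inclusions [14]. We take from [4] the formulation and the separation of regular points from ties. Its stationarity conclusion is conditional on a tie-free limit set, whereas ours are not.

### C. Monotone Systems and Stochastic Approximation

Hirsch [15] proved that almost every bounded orbit of a smooth irreducible cooperative system approaches the set of equilibria. Benaïm [16] proved a stochastic counterpart for $C^2$ fields, under conditions on the steps and the noise; see also [17].

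We borrow two devices from Hirsch: comparing an orbit with time shifts of another, and counting the exceptions in an ordered family. Showing that escape has conditional probability bounded below is a strategy of Pemantle [18]. Our warping argument builds on the classical comparison of quasi-arithmetic means [19]. The proofs below use no linearization, which allows them to handle discontinuous fields.

## III. Algorithmic Setup and Notation

The inputs $x^0,x^1,\dots$ are i.i.d. with a compactly supported law $\mu$ that is not a point mass. The algorithm commutes with affine changes of scale, so we take the extreme points of the support to be $0$ and $1$. There are $n\ge2$ units and a neighborhood function
$$1=h(0)\ge h(1)\ge\dots\ge h(n-1)\ge0,\qquad h_{ij}=h(|i-j|).$$

Let $\mathcal W=\{w:0\le w_1\le\dots\le w_n\le1\}$. For $w\in\mathcal W$, the *borders* and the *winner* of an input $x$ are
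$$b_i(w)=\tfrac12(w_i+w_{i+1})\quad(1\le i<n),\qquad c(x,w)=1+\#\{i:b_i(w)<x\}.$$
When the weights are distinct, $c(x,w)$ is the nearest unit, with ties going to the smaller index. The inputs won by a unit form its *cell*. Kohonen's algorithm is
$$w^{k+1}=(1-\alpha_k)w^k+\alpha_kT(w^k,x^k),\qquad T_j(w,x)=w_j+h_{c(x,w)j}\,(x-w_j).\tag{1}$$

The *gaps* of $w$ are $g_0=w_1$, $g_i=w_{i+1}-w_i$ for $1\le i<n$, and $g_n=1-w_n$. We write $\mathcal W_\rho$ for the convex set on which all gaps are at least $\rho$. For $1\le i<n$ and $c=c(x,w)$,
$$
\begin{aligned}
g_i(T(w,x))&=\Big(1-\tfrac{h_{ci}+h_{c,i+1}}2\Big)g_i(w)+(h_{c,i+1}-h_{ci})(x-b_i)\\
&\ge|h_{c,i+1}-h_{ci}|\,|x-b_i|,
\end{aligned}\tag{2}
$$
because $x>b_i$ exactly when $c>i$. Hence $T$ maps $\mathcal W$ into itself, and (1) keeps ordered weights distinct when $\alpha_k<1$.

We call $w$ *regular* if no border is an atom of $\mu$, and a *tie* otherwise. If $\mu$ is supported on $a_1<\dots<a_N$ with masses $p_l>0$, we record the partition of the data by
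$$\sigma_i(w)=\#\{l:a_l\le b_i(w)\},\qquad 1\le i<n.$$
The vector $\sigma(w)$ determines all winners and is nondecreasing in $w$.

Vector inequalities are coordinatewise, a scalar added to a vector is added to each coordinate, and $\|\cdot\|$ is the maximum norm. The $\sigma$-field $\mathcal F_k$ is generated by $x^0,\dots,x^{k-1}$.

## IV. Extended Distortion and Full Gradient

*What the update minimizes.* Consider the loss $\frac12\sum_jh_{cj}(x-w_j)^2$. Differentiating it in all the weights while holding $c=c(x,w)$ fixed gives the step (1). Its average is the *extended distortion*
$$V(w)=\tfrac12\int\sum_jh_{c(x,w)j}(x-w_j)^2\,d\mu(x).$$
The mean field $F$ and the mean target $G$ are
$$F_j(w)=\int h_{c(x,w)j}(x-w_j)\,d\mu(x),\qquad G(w)=w+F(w)=\int T(w,x)\,d\mu(x).$$
For finite data, consider a region where each $a_l$ has a fixed winner $c_l$. If $h$ is positive, then on this region $V$ is a strictly convex quadratic with gradient $-F$, and
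$$F_j(w)=d_j(\bar w_j-w_j),\qquad d_j=\sum_lp_lh_{c_lj},\qquad \bar w_j=\frac1{d_j}\sum_lp_lh_{c_lj}a_l.\tag{3}$$

*Comparison with FG-SFRQL.* In [4], a scalar value selects an action, and the loss then evaluates a whole vector at that action. Here the distance to one unit selects the winner, and the loss then evaluates its whole neighborhood. In both cases two tied selections generally have different losses. Consequently $V$ can jump upward along the dynamics, and descent on $V$ gives no control near ties.

## V. Assumptions

**Assumption 1 (Ordered start).** The initial vector $w^0\in\mathcal W$ has distinct coordinates.

**Assumption 2 (Step sizes).** The steps $\alpha_k\in(0,1)$ are deterministic, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

**Assumption 3 (Regular steps).** The steps are nonincreasing and $\alpha_{k+1}/\alpha_k\to1$.

**Assumption 4 (Coverage).** Either $h(n-1)>0$, or the support of $\mu$ is $[0,1]$.

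Assumptions 1 and 2 are those of the classical theorem [2, Thm. 2] and hold throughout. Assumption 3 is used only in Theorem 1. It covers all schedules proportional to $(k+k_0)^{-a}$ with $\frac12<a\le1$. Assumption 4 is used only in Theorem 2, and a Gaussian neighborhood satisfies it for every law.

## VI. Monotone Mean Field

Cooperativity of the mean o.d.e. has a pathwise form that survives at ties.

**Lemma 1 (Monotonicity).** *Let $w\le w'$ in $\mathcal W$ and $x\in[0,1]$.*

*(a) $T(w,x)\le T(w',x)$. In particular, $G$ is nondecreasing.*

*(b) Let $\delta=\min_r\{h(r)-h(r+1)\}$. If $w,w'\in\mathcal W_\rho$ and $c(x,w)\ne c(x,w')$, then $T(w',x)\ge T(w,x)+\delta\rho/2$.*

*(c) If $\psi$ is a convex increasing bijection of $[0,1]$, applied coordinatewise, then*
$$T_j(\psi(w),\psi(x))\ge\psi(w_j)+h_{c(x,w)j}\big(\psi(x)-\psi(w_j)\big).$$

All lemmas are proved in Appendix A.

To compare runs at different times, we filter out the noise. Let $t_k=-\sum_{i<k}\log(1-\alpha_i)$. Let $y^k\in[0,1]^n$ be adapted, with $\|y^{k+1}-y^k\|\le B\alpha_k$, and write
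$$y^{k+1}=(1-\alpha_k)y^k+\alpha_k(\Gamma^k+M^k),\qquad \Gamma^k=y^k+\alpha_k^{-1}\,\mathbb E[y^{k+1}-y^k\mid\mathcal F_k].$$
The $M^k$ are bounded martingale differences. Put $y(t)=y^k$ and $\Gamma(t)=\Gamma^k$ on $[t_k,t_{k+1})$. The *filter started at step $k$* and its *error* are
$$\dot Z(t)=-Z(t)+\Gamma(t),\qquad Z(t_k)=y^k,\qquad\varepsilon(t)=\|y(t)-Z(t)\|.\tag{4}$$
For a run of (1) we have $\Gamma^k=G(w^k)$, so $Z$ stays in $\mathcal W$ and is $1$-Lipschitz. Note that $G$ is evaluated at the iterate and not at $Z$, so its continuity is never needed.

## VII. Main Results

**Theorem 1 (Finite data).** *Let $\mu$ have finite support, let $h(0)>h(1)>\dots>h(n-1)>0$, and let Assumptions 1–3 hold. Then, almost surely:*

*(i) after finitely many steps, no data point changes its winner;*

*(ii) $w^k$ converges to the vector $\bar w$ given by (3) for the final winners.*

*A regular limit is a strict local minimum of $V$. For fixed $h$ and masses, the limit is regular whenever the unnormalized data $(a_1,\dots,a_N)$ avoid a certain finite union of hyperplanes.*

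For general laws, define a *warping family* to be a family $(\psi_\theta)_{\theta\in\mathbb R}$ of increasing $C^2$ diffeomorphisms of $[0,1]$ such that $\psi_\theta''(x)/\psi_\theta'(x)$ is strictly increasing in $\theta$ for every $x$. One example is
$$\psi_\theta(x)=\frac{e^{\theta x}-1}{e^\theta-1},\qquad\psi_0(x)=x.$$
The Box–Cox transformations of positive data give another, after rescaling. Let $w^k(\theta)$ be the run with inputs $\psi_\theta(x^k)$ and initial weights $\psi_\theta(w^0)$.

**Theorem 2 (General input laws).** *Let Assumptions 1, 2 and 4 hold, and fix a warping family. For all but countably many $\theta$, almost surely:*

*(i) $w^k(\theta)$ converges to a single point;*

*(ii) for the warped input law, this point is regular and is a zero of the mean field.*

The exceptional set is deterministic and may depend on $\mu$, $h$, $w^0$ and the steps. In particular, drawing $\theta$ uniformly from an arbitrarily short interval makes the algorithm converge with probability one.

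The proofs use four further lemmas.

**Lemma 2 (Noise).** *The series $S^l=\sum_{i<l}\alpha_iM^i$ converges almost surely. If $d\in[0,1]$ and $\xi^{l+1}=(1-d\alpha_l)\xi^l+\alpha_lM^l$ for $l\ge k$, then in each coordinate*
$$|\xi^l|\le|\xi^k|\prod_{k\le i<l}(1-d\alpha_i)+2\max_{k\le i\le l}|S^i-S^k|.\tag{5}$$
*For the filter started at step $k$, with $C$ depending only on $n$ and $B$:*

*(a) $\varepsilon(t)\to0$ almost surely, and $\mathbb E\sup_{t\ge t_k}\varepsilon(t)^2\le C\sum_{l\ge k}\alpha_l^2$;*

*(b) if the steps are nonincreasing, then for all $s>0$ and $t\ge t_k$,*
$$\mathbb E\sup_{[t_k,t_k+s]}\varepsilon^2\le C\alpha_k(\alpha_k+s),\qquad\mathbb E\sup_{[t,t+s]}\varepsilon^2\le C\alpha_k(1+s).$$

**Lemma 3 (Comparison).** *On an interval starting at $0$, let $D$ be absolutely continuous with $\dot D=-D+\Lambda$ in $\mathbb R^n$. Let $\dot m=-m+\gamma$ for a constant $\gamma\ge0$, with $D(0)\ge m(0)$. Suppose that $e$ is right-continuous, that $e<m$ everywhere, and that $\Lambda(s)\ge\gamma$ whenever $D(s)\ge e(s)$. Then $D\ge m$ throughout.*

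**Lemma 4 (Rises and falls).** *In the setting of Theorem 1, for each $\eta>0$ there are $L\ge1$ and $\tau_*\in(0,\frac12]$ with the following property. Let $0<\tau\le\tau_*$, and let $J\subset[\tau,\infty)$ be an interval of length $L$ on which $\|F(w(u))\|>\eta$ and a filter of the run has error at most $\tau_*$. Then each of the two sets*
$$A^\pm=\{u\in J:\ \sigma(w(u\pm s))\not\le\sigma(w(u))\text{ for some }s\in[0,\tau]\}$$
*has Lebesgue measure at least $\tau/2$.*

**Lemma 5 (Persistent spread).** *Let $Q_j(w)=\int h_{c(x,w)j}(x-w_j)^2\,d\mu(x)$. Under Assumption 4, $\liminf_kQ_j(w^k)>0$ almost surely for every $j$.*

### Proof of Theorem 1

We first show that a run with infinitely many changes of partition must keep moving. We then show that such a run would amplify a statistically negligible change of the inputs into a fixed change of its limit superior.

**Separation.** Let $p=\min_lp_l$ and $h_*=h(n-1)$, and set
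$$\rho=\tfrac13\,p\min(\delta,h_*),\qquad\kappa=\tfrac12\,p\delta\rho.$$
Both $0$ and $1$ are data points. Hence (2) gives $g_i(G(w))\ge\delta p$ for $1\le i<n$, and the two end gaps of $G(w)$ are at least $h_*p$. Thus $G$ takes values in $\mathcal W_{3\rho}$. By (4) and Lemma 2(a), almost surely $w^k\in\mathcal W_{2\rho}$ for all large $k$. By Lemma 1,
$$w\le w'\text{ in }\mathcal W_\rho,\quad\sigma(w)\ne\sigma(w')\quad\Longrightarrow\quad G(w')\ge G(w)+\kappa.\tag{6}$$

**Slow approach to a tie.** Call $k$ *upward critical* if
$$w^k\in\mathcal W_{2\rho},\qquad\|F(w^k)\|\le\kappa/2,\qquad\sigma(w^k+\alpha_k)\ne\sigma(w^k).$$
Define *downward critical* in the same way with $w^k-\alpha_k$. We claim that almost surely only finitely many steps are critical.

Let $k$ be upward critical and write $\alpha=\alpha_k$. Fix an integer $q$ such that $A=qh_*\rho/2>2$. With conditional probability at least $p^q$, the next $q$ inputs all equal $1$. For large $k$, Assumption 3 then gives
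$$w^{k+q}\ge w^k+A\alpha,\qquad w^{k+q}\in\mathcal W_{3\rho/2},\qquad A\alpha\le\kappa/2.$$
Start a filter $Z$ at step $k+q$, measure time $s$ from that step, and put
$$m(s)=A\alpha e^{-s}+\tfrac\kappa2(1-e^{-s})\ \ge\ \max\big\{A\alpha,\tfrac\kappa4\min(s,1)\big\}.$$

We bound the probability that $\varepsilon(s)\ge m(s)/2$ for some $s$ by Chebyshev's inequality. Use Lemma 2(b) on $[0,A\alpha]$ and on each interval $[2^iA\alpha,2^{i+1}A\alpha]$ with $2^iA\alpha\le1$, and Lemma 2(a) on $[1,\infty)$. The total is at most
$$\frac CA\sum_{i\ge0}2^{-i}+C\sum_{l\ge k}\alpha_l^2,$$
with $C$ independent of $q$ and $k$. Choose $q$ so that this is below $\frac12$ for all large $k$.

Suppose that $\varepsilon<m/2$ throughout. The filter stays in $\mathcal W_{3\rho/2}$ and $\varepsilon<\rho/4$, so the iterates stay in $\mathcal W_\rho$. If $Z(s)-w^k\ge\alpha+\varepsilon(s)$, the current iterate is at least $w^k+\alpha$. By (6), its image under $G$ is then at least $G(w^k)+\kappa\ge w^k+\kappa/2$. Since $\alpha+\varepsilon<m$, Lemma 3 gives $Z(s)-w^k\ge m(s)$ for all $s$. Writing $U^-=\liminf_lw_1^l$, we conclude that
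$$\mathbb P\big(U^-\ge w^k_1+\kappa/2\mid\mathcal F_k\big)\ge p^q/2\tag{7}$$
at every sufficiently late upward critical step.

Suppose there are infinitely many such steps. Along a subsequence, $w_1^k\to z\ge U^-$. Choose a rational $a\in(z,z+\kappa/2)$. By (7), $\mathbb P(U^->a\mid\mathcal F_k)$ does not tend to zero, although $U^-<a$. By Lévy's zero–one law, applied to every rational $a$, this has probability zero. The downward case is symmetric, using the input $0$ and the limit superior. This proves the claim.

**Reduction to persistent motion.** Let
$$\mathcal E=\{\|F(w^k)\|>\kappa/4\text{ for all large }k\}.$$
Suppose that $\|F(w^k)\|\le\kappa/4$ at a sufficiently late step. By (3) and (5), $\|F(w^l)\|\le\kappa/2$ for as long as the partition is unchanged. Since $\|w^{l+1}-w^l\|\le\alpha_l$, the step just before the next change is critical. Hence, outside $\mathcal E$, the partition almost surely changes only finitely often. It remains to prove $\mathbb P(\mathcal E)=0$.

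**A perturbed run.** Fix $K\ge1$. Below, $o(1)$ refers to $k\to\infty$ with $K$ fixed. Let $k'$ be the first index with $\sum_{k\le l<k'}\alpha_l\ge1$, and let $v=\sum_{k\le l<k'}\alpha_l^2$. Assumptions 2 and 3 give
$$v\ge\alpha_{k'},\qquad v\to0,\qquad\alpha_k/\sqrt v\to0.$$

Construct a second run $\tilde w$ from the same initial vector and inputs, with one modification. At each step $l\in[k,k')$, an input equal to $0$ is independently replaced by $1$ with probability
$$\pi_l=K'\alpha_l/\sqrt v,\qquad K'=10K/(h_*p_1).$$
These probabilities are $o(1)$. Let $B_l$ indicate a replacement at step $l$.

We have $T(w,1)\ge T(w,0)+h_*$ for every $w$, and $\prod_{k\le l<k'}(1-\alpha_l)\ge\frac13$ for large $k$. Lemma 1(a) therefore gives
$$\tilde w^{k'}-w^{k'}\ge\frac{h_*}3\sum_{k\le l<k'}\alpha_lB_l.$$
The sum has mean $p_1K'\sqrt v$ and variance at most $K'\alpha_k\sqrt v=o(v)$. Thus, with probability $1-o(1)$,
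$$\tilde w^{k'}\ge w^{k'}+3K\sqrt v.\tag{8}$$

The likelihood ratio of the modified input sequence has second moment at most $\prod_l(1+2\pi_l^2/p)\le e^{2K'^2/p}$. By Cauchy–Schwarz, an event of probability $o(1)$ for the original inputs also has probability $o(1)$ for the modified ones.

This has two consequences. First, with probability $1-o(1)$ both runs lie in $\mathcal W_\rho$ from step $k$ on. Second, let $U=\limsup_lw_1^l$ and $\tilde U=\limsup_l\tilde w_1^l$. The difference $U-\mathbb E[U\mid\mathcal F_k]$ tends to zero in probability, and $\mathbb E[U\mid\mathcal F_k]$ depends only on inputs shared by the two runs. Hence
$$\tilde U-U\to0\quad\text{in probability}.\tag{9}$$

**Amplification by time shifts.** Take $L$ and $\tau_*$ from Lemma 4 with $\eta=\kappa/4$, and set
$$\beta=\kappa e^{-L}/8,\qquad\tau_j=\min\{K\sqrt v\,(1+\beta)^j,\ \tau_*\}.$$
Start filters $Z,\tilde Z$ for the two runs at step $k'$, and measure time from that step. Call an outcome *good* if:

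- inequality (8) holds;
- both runs stay in $\mathcal W_\rho$ from step $k$ on;
- for every $j\ge0$, both filter errors are below $\beta e^{-L}\tau_j/2$ on $[jL,(j+1)L+1]$.

By Lemma 2, an outcome fails to be good with probability at most
$$\sum_{j\ge0}\frac{C\alpha_{k'}}{K^2v(1+\beta)^{2j}}+o(1)\le\frac{C'}{K^2}+o(1),\tag{10}$$
where $C'$ does not depend on $K$.

Consider a good outcome with $\|F(w^l)\|>\kappa/4$ for all $l\ge k$. We prove by induction that
$$\tilde Z(jL)\ge Z(jL+s)+\beta\tau_j\qquad\text{for all }s\in[0,2\tau_j].\tag{11}$$
For $j=0$ this follows from (8), since $Z$ is $1$-Lipschitz.

Assume (11) for $j$. Apply Lemma 3 to $D(t)=\tilde Z(t)-Z(t+s)$, with $\gamma=0$ and with $e$ the sum of the two errors. Its hypothesis holds because $G$ is nondecreasing. For all $t\in[jL,(j+1)L]$ and $s\in[0,2\tau_j]$ we obtain
$$\tilde Z(t)\ge Z(t+s)+\beta e^{-L}\tau_j,\qquad\tilde w(t)\ge w(t+s).\tag{12}$$

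Now fix $s$, and apply Lemma 4 to $J=[jL+s,(j+1)L+s]$ with $\tau=\tau_j$. Use $A^-$ if $s\ge\tau_j$ and $A^+$ otherwise. If $t+s$ belongs to that set, there is $s'\in[0,2\tau_j]$ with
$$\sigma(w(t+s'))\not\le\sigma(w(t+s)).$$
On the other hand, (12) gives $\sigma(w(t+s'))\le\sigma(\tilde w(t))$. Hence $\sigma(\tilde w(t))\ne\sigma(w(t+s))$.

By (6), the forcing term $G(\tilde w(t))-G(w(t+s))$ is therefore at least $\kappa$ on a set of measure at least $\tau_j/2$. It is nonnegative on the rest of the window. Integrating (4) yields
$$\tilde Z((j+1)L)\ge Z((j+1)L+s)+4\beta\tau_j\qquad\text{for all }s\in[0,2\tau_j].$$
Extending the range of $s$ to $[0,2\tau_{j+1}]$ costs at most $2\beta\tau_j$, by the Lipschitz bound. The remaining margin is $2\beta\tau_j\ge\beta\tau_{j+1}$, which completes the induction.

**Convergence.** Eventually $\tau_j=\tau_*$. Taking $s=0$ in (12) and using Lemma 2(a) gives $\tilde U\ge U+\beta e^{-L}\tau_*$. By (9), this event has probability $o(1)$. Together with (10), letting $k\to\infty$ gives $\mathbb P(\mathcal E)\le C'/K^2$. Since $K$ is arbitrary, $\mathbb P(\mathcal E)=0$, which proves (i).

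Once the winners are fixed, (3) and (5) give $w^k\to\bar w$, which proves (ii). If $\bar w$ is regular, then near $\bar w$ the function $V$ is a strictly convex quadratic minimized at $\bar w$. Finally, for each assignment of winners, $b_i(\bar w)-a_l$ is a linear form in the data with a positive coefficient on every $a_{l'}$, $l'\ne l$. Outside the zero sets of these finitely many forms, every possible limit is regular. $\square$

### Proof of Theorem 2

We show that the limit inferior of a more convexly warped run lies strictly above the limit superior of a less convexly warped one.

**Two warpings.** Fix $\theta<\theta'$ and let $\psi=\psi_{\theta'}\circ\psi_\theta^{-1}$. By the definition of a warping family, $\psi''\ge2\lambda$ on $[0,1]$ for some $\lambda>0$. Write $w^k=w^k(\theta)$ and $\tilde w^k=w^k(\theta')$. Let $F,Q$ refer to the input law of the first run, and $\tilde G$ to that of the second.

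Put $y^k=\psi(w^k)$, so that $\tilde w^0=y^0$. Suppose that $\tilde w^k\ge y^k$, and let $x$ and $c$ be the input and winner of the first run at step $k$. Lemma 1(a), Lemma 1(c) and convexity give
$$\tilde w_j^{k+1}\ge(1-\alpha_kh_{cj})\,\psi(w_j^k)+\alpha_kh_{cj}\,\psi(x)\ge y_j^{k+1}.$$
Hence $\tilde w^k\ge y^k$ for all $k$.

**A strict gain in the mean.** The targets of $y^k$, in the sense of Section VI, are
$$\Gamma_j^k=\psi(w_j^k)+\psi'(w_j^k)F_j(w^k)+O(\alpha_k).$$
For any $w'\in\mathcal W$ with $w'\ge y^k$, Lemma 1(a), Lemma 1(c) and Taylor's formula give
$$\tilde G_j(w')\ge\psi(w_j^k)+\psi'(w_j^k)F_j(w^k)+\lambda Q_j(w^k).$$

Let $Z$ and $\tilde Z$ be the filters of $y$ and $\tilde w$ started at step $0$. By Lemmas 2 and 5, almost surely there are $m>0$ and $u_0$ such that both errors are below $m/2$ after time $u_0$ and, for all $t,u\ge u_0$,
$$\tilde w(t)\ge y(u)\quad\Longrightarrow\quad\tilde G(\tilde w(t))\ge\Gamma(u)+3m.\tag{13}$$
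The premise always holds when $t=u$, so $\tilde Z(u)\ge Z(u)+m$ for all large $u$. For general $t,u\ge u_0$, Lemma 3 with the comparison function $3m-2me^{-s}$ gives
$$\tilde Z(t)\ge Z(u)+m\quad\Longrightarrow\quad\tilde Z(t+s)\ge Z(u+s)+2m\quad\text{for all }s\ge1.\tag{14}$$

**Ordering of the limit sets.** Let $z$ be a limit point of $Z$. Choose $u\ge u_0$ with $\|Z(u)-z\|\le m/4$ and $\tilde Z(u)\ge Z(u)+m$. The path $Z$ is continuous and returns arbitrarily close to $z$. Hence there is an interval $J\subset[1,\infty)$ of positive length with $\|Z(u+s)-Z(u)\|\le m$ for all $s\in J$.

Consider the set
$$\mathcal T=\{t\ge u_0:\tilde Z(t)\ge Z(u)+m\}.$$
It contains $u$, and (14) gives $\mathcal T+J\subset\mathcal T$. Finite sums of elements of $J$ cover a half-line, so $\mathcal T$ contains all large $t$. Thus $\liminf_t\tilde Z(t)\ge z+3m/4$. Since $z$ was arbitrary, almost surely
$$\liminf_k\tilde w_j^k>\limsup_k\psi(w_j^k)\qquad\text{for every }j.\tag{15}$$

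**Counting the exceptions.** Define
$$\ell^-(\theta)=\mathbb E\sum_j\liminf_k\psi_\theta^{-1}(w_j^k(\theta)),\qquad\ell^+(\theta)=\mathbb E\sum_j\limsup_k\psi_\theta^{-1}(w_j^k(\theta)).$$
By (15), $\ell^+(\theta)\le\ell^-(\theta')$ whenever $\theta<\theta'$. The open intervals $(\ell^-(\theta),\ell^+(\theta))$ are therefore disjoint, and only countably many are nonempty. For every other $\theta$, the run converges almost surely to a point $w^\infty(\theta)$. This proves (i).

**Absence of ties.** For these $\theta$, let $R_i(\theta)=\psi_\theta^{-1}(b_i(w^\infty(\theta)))$. If $\theta<\theta'$, then (15) and convexity give, almost surely,
$$b_i(w^\infty(\theta'))>b_i(\psi(w^\infty(\theta)))\ge\psi(b_i(w^\infty(\theta))).$$
That is, $R_i(\theta')>R_i(\theta)$. For a fixed atom $a$ of $\mu$, the events $\{R_i(\theta)=a\}$ are thus pairwise disjoint up to null sets. Only countably many of them have positive probability, and $\mu$ has only countably many atoms.

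After discarding these values of $\theta$, the limit is almost surely regular. The mean field is continuous on $\mathcal W$ at a regular point. The series $\sum_k\alpha_kF(w^k)$ converges, because the iterates and the noise series both converge. Since $\sum_k\alpha_k=\infty$, it follows that $F(w^\infty)=0$. This proves (ii). $\square$

## VIII. Failure of Convergence at a Tie

When $h(1)=h(0)$, the two units that define a border receive the same update whichever of them wins. A border can then settle on a data point, and vanishing noise decides the winner forever.

**Proposition 1.** *Let $n=4$, let $\mu$ be uniform on $\{-1,0,1\}$, and let $h=(1,1,\lambda,\lambda)$ with $0\le\lambda<1$. Take $\alpha_k=(k+k_0)^{-a}$ with $\frac12<a<1$ and $k_0\ge2$, and start from*
$$-1<w_1^0<w_2^0<0<w_3^0<w_4^0<1.$$
*If $\lambda=0$, then almost surely $w_1^k$ has the two distinct limit points*
$$z_+=-\frac{1-\lambda}{2+\lambda},\qquad z_-=-\frac{1-\lambda}{1+2\lambda}.$$
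*If $\lambda>0$, the same holds with probability tending to one as $k_0\to\infty$.*

The case $\lambda=0$ is the classical two-neighbor rule. The case $\lambda>0$ shows that strict decrease cannot be dropped from Theorem 1, and that the exceptional set in Theorem 2 can be nonempty.

*Proof.* While $w_2<0<w_3$, unit 1 wins the input $-1$ and unit 4 wins the input $1$. The input $0$ goes to unit 2 if $w_2+w_3\ge0$, and to unit 3 otherwise. In either case $(w_2,w_3)$ follows the recursion
$$u^{k+1}=u^k+\alpha_k\chi(x^k)(x^k-u^k),\qquad v^{k+1}=v^k+\alpha_k\chi(-x^k)(x^k-v^k),$$
where $\chi(-1)=\chi(0)=1$ and $\chi(1)=\lambda$.

Run this recursion for all time from $(w_2^0,w_3^0)$. It coincides with $(w_2,w_3)$ on the event $\mathcal A=\{u^k<0<v^k\text{ for all }k\}$. By (5), $u^k\to z_+$ and $v^k\to-z_+$. If $\lambda=0$, the event $\mathcal A$ is certain. Otherwise, (5) and Doob's inequality show that $u,v$ stay uniformly close to their means with probability tending to one as $k_0\to\infty$. These means are bounded away from zero, so $\mathbb P(\mathcal A)\to1$.

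The sum $\zeta^k=u^k+v^k$ satisfies
$$\zeta^{k+1}=\big(1-\tfrac{2+\lambda}3\alpha_k\big)\zeta^k+\alpha_kM^k.$$
Here the $M^k$ are bounded martingale differences whose conditional variances converge to a positive constant. For such a stable linear recursion with these steps, $\mathbb E(\zeta^k)^2=O(\alpha_k)$, and the interpolation of $(\zeta^l/\sqrt{\alpha_l})_{l\ge k}$ converges weakly to a stationary, centered, nondegenerate Ornstein–Uhlenbeck process [20, Sec. 10.2]. The same limit holds conditionally on any finite past.

That process stays positive on $[0,L]$ with some probability $q_L>0$. By Fatou's lemma, the event that $\zeta$ is positive on arbitrarily late intervals of length $L$ has conditional probability at least $q_L$ given any $\mathcal F_k$. By Lévy's zero–one law it has probability one. The same holds for negativity, and for every integer $L$.

On $\mathcal A$, during such an interval, $w_1$ follows a linear recursion with rate at least $\frac13$. Its target is $z_+$ if $\zeta>0$ and $z_-$ if $\zeta<0$. By (5), it ends the interval within $2e^{-L/3}+o(1)$ of that target. Letting $L\to\infty$ shows that both targets are limit points. $\square$

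## Appendix A: Proofs of the Lemmas

### Proof of Lemma 1

If $w_i\le x\le w_{i+1}$, then for every $j$,
$$(h_{ij}-h_{i+1,j})(x-w_j)\ge0.\tag{16}$$
Indeed, both factors are nonnegative for $j\le i$ and nonpositive for $j>i$.

**Parts (a) and (b).** Move along the segment from $w$ to $w'$. The borders are nondecreasing, so the winner of $x$ is nonincreasing and changes finitely often. While the winner $c$ is fixed, $T_j=(1-h_{cj})w_j+h_{cj}x$ is nondecreasing.

At a point of the segment where the winner drops from $c$ to $c'$, we have $b_i=x$ for $c'\le i<c$. The jump of $T_j$ there is
$$\sum_{c'\le i<c}(h_{ij}-h_{i+1,j})(b_i-w_j),$$
which is nonnegative by (16). If both endpoints lie in $\mathcal W_\rho$, so does the segment. Then $|b_i-w_j|\ge\rho/2$, and each term is at least $\delta\rho/2$.

**Part (c).** Let $c=c(x,w)$ and $c'=c(\psi(x),\psi(w))$. Convexity gives $b_i(\psi(w))\ge\psi(b_i(w))$, so $c'\le c$. For $c'\le i<c$ we have $b_i(w)<x$ and $\psi(x)\le b_i(\psi(w))$. Hence $\psi(w_i)\le\psi(x)\le\psi(w_{i+1})$. Summing (16) for $(\psi(w),\psi(x))$ over these $i$ gives $(h_{c'j}-h_{cj})(\psi(x)-\psi(w_j))\ge0$, as required. $\square$

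### Proof of Lemma 2

The martingale $S^l$ is bounded in $L^2$, so it converges almost surely. Unrolling the recursion for $\xi^l$ gives the initial term in (5) plus $\sum_{k\le i<l}\omega_i\alpha_iM^i$, where the weights $\omega_i\in[0,1]$ are nondecreasing in $i$. Summation by parts proves (5).

**Part (a).** By the choice of the times $t_l$,
$$Z(t_{l+1})=(1-\alpha_l)Z(t_l)+\alpha_l\Gamma^l.$$
Thus $\xi^l=y^l-Z(t_l)$ satisfies the recursion with $d=1$ and $\xi^k=0$. Moreover, $\varepsilon(t)\le\|\xi^l\|+C\alpha_l$ on $[t_l,t_{l+1})$. Applying (5) from a late starting index shows that $\varepsilon\to0$. Applying it from $k$, together with Doob's inequality, gives the moment bound.

**Part (b).** The steps completed during an interval of length $s$ after $t_k$ satisfy $\sum\alpha_l^2\le\alpha_k(\alpha_k+s)$. With (5) and Doob's inequality, this gives the first bound. In each coordinate,
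$$\mathbb E(\xi^{l+1})^2\le(1-\alpha_l)\,\mathbb E(\xi^l)^2+B^2\alpha_l^2,$$
so by induction $\mathbb E(\xi^l)^2\le B^2\alpha_k$ for all $l\ge k$. Applying (5) from the step in progress at time $t$ gives the second bound. $\square$

### Proof of Lemma 3

Let $s_0$ be the supremum of the times up to which $D\ge m$, and suppose that it is not the end of the interval. By continuity, $D(s_0)\ge m(s_0)>e(s_0)$. By right-continuity, $D\ge e$ on a short interval to the right of $s_0$. There $\Lambda\ge\gamma$, so $\exp(s)(D(s)-m(s))$ is nondecreasing. Hence $D\ge m$ beyond $s_0$, a contradiction. $\square$

### Proof of Lemma 4

Let $h_*=h(n-1)$. Choose $L>nN$ and $\tau_*\le\frac12$ such that
$$e^{-h_*(L/(nN)-1)}+\tau_*/h_*+2\tau_*<\eta.$$
Suppose that $A^-$ has measure less than $\tau/2$, and let $H=J\setminus A^-$.

**Step 1: the partition is almost constant on a long interval.** Every subinterval of $J$ of length $\tau/2$ meets $H$. Any two points of $H$ are therefore joined by a finite increasing chain in $H$ with increments at most $\tau$. By the definition of $A^-$, the vector $\sigma(w(u))$ is nondecreasing on $H$.

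A monotone sequence in $\{0,\dots,N\}^{n-1}$ takes at most $nN$ values. Hence there is an interval $J'\subset J$ of length at least $L/(nN)$ such that $\sigma(w(u))$ is constant on $J'\cap H$.

**Step 2: the motion slows down.** Let $d_j\in[h_*,1]$ and $\bar w_j\in[0,1]$ be given by (3) for this partition. On $J'\cap H$,
$$\dot Z_j+d_j(Z_j-\bar w_j)=(1-d_j)(w_j(u)-Z_j),$$
which has absolute value at most $\tau_*$. On the rest of $J'$, a set of measure less than $\tau/2$, the left side has absolute value at most $2$. After time $s$ in $J'$ we therefore have
$$\|Z-\bar w\|\le e^{-h_*s}+\tau_*/h_*+\tau_*.$$
Take $u\in H$ in the last unit of time of $J'$. Then $\|F(w(u))\|\le\|w(u)-\bar w\|<\eta$, a contradiction.

The argument for $A^+$ is the same, with $\sigma$ nonincreasing on $H$. $\square$

### Proof of Lemma 5

If $h(n-1)>0$, then $Q_j\ge h(n-1)\operatorname{Var}(\mu)>0$. Otherwise $\mu$ has full support, and there is $r\le n-2$ with $h(r)>0=h(r+1)$.

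For $0<\ell\le1$, let $\varphi(\ell)$ be the infimum of $\int_J(x-y)^2\,d\mu(x)$ over $y\in[0,1]$ and intervals $J\subset[0,1]$ of length at least $\ell$. Put $\varphi(0)=0$. Each such $J$ contains an open interval of length $\ell/4$ at distance at least $\ell/4$ from $y$. Full support and compactness therefore give $\varphi(\ell)>0$.

**Step 1: a large gap opens other gaps.** Cell $c$ has length at least $\frac12\max(g_{c-1},g_c)$. For $1\le i<n$, integrate (2) over cell $i-r$ or cell $i+r+1$, when it exists. For the end gaps, use
$$g_0(T(w,x))\ge h_{c1}\,x,\qquad g_n(T(w,x))\ge h_{cn}(1-x)$$
on cells $r+1$ and $n-r$, respectively. Since $|x-y|\ge(x-y)^2$ on $[0,1]$, in every case
$$g_i(G(w))\ge h(r)\,\varphi\big(g_l(w)/2\big)\qquad\text{for }0\le i,l\le n,\ |i-l|=r+1.\tag{17}$$

**Step 2: propagation.** Let $Z$ be a filter of the run. The gaps are affine functions, so
$$\tfrac{d}{dt}g_i(Z)=-g_i(Z)+g_i(G(w(t)))\ge-g_i(Z).$$
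At any time $t$, some gap $g_l(Z(t))$ is at least $1/(n+1)$. It remains at least $\gamma_0=e^{-(n+1)}/(n+1)$ on $[t,t+n+1]$.

Define $\gamma_{q+1}=\frac12h(r)\varphi(\gamma_q/4)$ and $\gamma=\min_{q\le n}\gamma_q>0$. Take $t$ so large that the filter error stays below $\gamma/4$ from then on. By (17) and induction on $q\le n$, every gap with index $l\pm q(r+1)$ in $[0,n]$ satisfies $g_i(Z)\ge\gamma_q$ on $[t+q,t+n+1]$. Hence $g_i(w(t+n+1))\ge\gamma/2$ for all $i\equiv l\pmod{r+1}$.

**Step 3: conclusion.** For any unit $j$, the cells $c$ with $|c-j|\le r$ are adjacent to at least $r+1$ consecutive gaps. One of these cells therefore has length at least $\gamma/4$. It follows that $Q_j(w(t+n+1))\ge h(r)\varphi(\gamma/4)$ for all large $t$. $\square$
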